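# A NEURAL NETWORK THAT SOLVES EVERY NON-CONVEX QUADRATIC PROBLEM WITH Z-MATRICES AND A GENERALIZED KKT POINT

Claude

*Autonomous unpublished manuscript*

Malek and Hosseinipour-Mahani proposed a recurrent neural network for quadratically constrained quadratic problems with Z-matrices. Their convergence theorem assumes a semi-definiteness condition at every Karush–Kuhn–Tucker (KKT) point. We remove this assumption by changing the network. If the generalized KKT conditions have a solution, for instance if the minimum is attained and the Slater condition holds, the new network converges to a global minimizer and a multiplier certifying it. This holds for all initial states outside an explicit set of codimension two that does not depend on the data. An equilibrium is Lyapunov stable exactly when it satisfies the generalized KKT conditions. When these conditions are solvable, convergence is exponential for generic data, and from a suitable initial state an averaged output has error $O((1+\log n)/t)$. The change of network is necessary: the earlier model can oscillate forever from an open set of positive initial states.

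*Keywords:* non-convex quadratic optimization, Z-matrix, recurrent neural network, Lyapunov stability, hidden convexity

## 1. INTRODUCTION

Recurrent neural networks (RNN) of primal-dual type are well understood for convex programs; see Gao [5] and Qu and Li [12]. For non-convex programs the usual conclusion is convergence to the KKT set, as in the recent work of Thieu [13] on linearly constrained quadratic problems.

Quadratic problems with Z-matrices are a natural class in which to ask for more. Their convex relaxations are exact (Zhang [15], Kim and Kojima [8]). Under the Slater condition, their global minimizers are characterized by the KKT conditions together with $A(\lambda)\succeq0$, where $A(\lambda)$ is the Hessian of the Lagrangian (Jeyakumar et al. [6]). Malek and Hosseinipour-Mahani [9] designed a network for this class in the original variables. Their main result [9, Theorem 3.9] asserts stability and global convergence provided that $A(\lambda/2)\succeq0$ at every KKT point, and its proof also uses convexity of the constraints. Together these assumptions exclude every problem with a non-global KKT point. The first one fails for the Celis–Dennis–Tapia (CDT) example of [9] itself.

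The problems become convex in the variables $x_j^2$, so the closest later work concerns hidden convexity. Flokas et al. [4] proved convergence of gradient descent-ascent from suitable initial states when the hidden game is strictly convex or strictly concave. Our Lagrangian may be linear in both hidden variables. Fatkhullin et al. [3] obtained $\tilde O(1/\varepsilon)$ complexity for smooth constrained problems by proximal and bundle methods. They need a change of variables with a Lipschitz inverse, which the square map lacks at the boundary of the orthant. They also point out the absence of a satisfactory analysis of primal-dual schemes.

In this paper we give a network with $n+m+1$ neurons, for $n$ variables and $m$ constraints. Outside a fixed exceptional set of initial states, it converges to a generalized KKT pair whenever one exists (Theorem 3.5). No convexity, uniqueness or strict complementarity is assumed. We also prove rates (Theorems 3.6 and 3.7), show that the model of [9] cannot have this convergence property (Theorem 3.8), and derive a nearly dimension-free complexity bound for normalized data (Theorem 3.9).

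Several ingredients are known. The core of the network is Gao's model [5]. Gradient flow in square-root variables is an entropic mirror flow [1, 2, 14], and Lyapunov functions of the resulting type appear in [4]. Our treatment of boundary limit points adapts an idea of Orabona [11] for optimistic multiplicative weights. His argument uses smoothness in the hidden variables, which fails here, and we replace its single coordinates by Perron vectors.

Section 2 collects the optimality conditions and the basic inequalities. Section 3 presents the network and the results, Section 4 gives examples, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. PROBLEM FORMULATION

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathbf 1$ for the vector of ones. Vector inequalities and the operations $|x|$, $x^2$, $\sqrt x$, $x^+=\max(x,0)$ and $x^-=(-x)^+$ are componentwise. The letter $C$ denotes constants that may change from line to line. Consider

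$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m,\tag{1}$$

where each $q\in\{f,g_1,\dots,g_m\}$ is a quadratic function on $\mathbb R^n$:

$$q(x)=\tfrac12x^{T}A_qx+b_q^{T}x+c_q,\qquad H_q=\begin{pmatrix}A_q&b_q\\ b_q^{T}&2c_q\end{pmatrix}.\tag{2}$$

A symmetric matrix is a *Z-matrix* if its off-diagonal entries are non-positive. As in [9, Section 3], we assume throughout:

**(Z)** $H_f,H_{g_1},\dots,H_{g_m}$ are Z-matrices.

Put $L(x,\lambda)=f(x)+\lambda^Tg(x)$, so that $\nabla_xL(x,\lambda)=A(\lambda)x+b(\lambda)$ with $A(\lambda)=A_f+\sum_i\lambda_iA_{g_i}$ and $b(\lambda)=b_f+\sum_i\lambda_ib_{g_i}$. For $\lambda\ge0$, the matrix $A(\lambda)$ is a Z-matrix and $b(\lambda)\le0$. Let $f^*$ be the optimal value and $X_+$ the set of non-negative global minimizers.

**Definition 2.1.** A pair $(x,\lambda)$ is a *KKT pair* if

$$\nabla_xL(x,\lambda)=0,\qquad\lambda\ge0,\qquad g(x)\le0,\qquad\lambda^Tg(x)=0.\tag{3}$$

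It is a *generalized KKT pair* if also $A(\lambda)\succeq0$. The set of generalized KKT pairs is denoted by $\Gamma$, and its subset with $x\ge0$ by $\Gamma_+$.

The last three conditions in (3) are equivalent to $\lambda=(\lambda+g(x))^+$. The set $\Gamma$ is exactly the set of saddle points of $L$ on $\mathbb R^n\times\mathbb R^m_+$. In particular, $x$ is a global minimizer whenever $(x,\lambda)\in\Gamma$.

**Theorem 2.2.** (Jeyakumar et al. [6]) Assume (Z) and the Slater condition, that is, $g(x_0)<0$ for some $x_0$. Then $x$ is a global minimizer of (1) if and only if $(x,\lambda)\in\Gamma$ for some $\lambda$.

The next lemma records the hidden convexity underlying [8, 15]. Part (c) is a discrete form of Picone's inequality.

**Lemma 2.3.** Let $H_q$ be a Z-matrix.

(a) $q(|x|)\le q(x)$ for all $x$.

(b) Let $x(\cdot)\ge0$ be piecewise continuous on a compact interval, and let $\langle\cdot\rangle$ denote the mean over that interval. Then $q(\sqrt{\langle x^2\rangle})\le\langle q(x)\rangle$. In particular, $u\mapsto q(\sqrt u)$ is convex on $\mathbb R^n_+$.

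(c) Let $x,z\ge0$, with $x_j>0$ whenever $z_j>0$. Reading $z_j^2/x_j$ as $0$ when $z_j=0$, we have

$$\tfrac12\sum_j\Big(\frac{z_j^2}{x_j}-x_j\Big)\partial_jq(x)\le q(z)-q(x).\tag{4}$$

P r o o f. Part (a) follows from the signs of the coefficients. So does (b), because $\langle x_jx_k\rangle\le\langle x_j^2\rangle^{1/2}\langle x_k^2\rangle^{1/2}$ and $\langle x_j\rangle\le\langle x_j^2\rangle^{1/2}$. For $x>0$ put $r_j=z_j/x_j$. The right side of (4) minus the left side equals

$$-\tfrac12\sum_{j<k}(A_q)_{jk}x_jx_k(r_j-r_k)^2-\tfrac12\sum_j(b_q)_jx_j(r_j-1)^2\ge0.$$

The general case follows by continuity. □

Suppose that $(x^*,\nu)\in\Gamma$. Then $|x^*|\in X_+$ by (a). Every $z\in X_+$ satisfies

$$L(z,\mu)\le f^*\le L(x,\nu)\qquad\text{for all }x\in\mathbb R^n,\ \mu\ge0,\tag{5}$$

and hence $(z,\nu)\in\Gamma_+$.

For $x,z\ge0$ define

$$D(z,x)=\tfrac14\sum_j\Big(x_j^2-z_j^2+2z_j^2\log\frac{z_j}{x_j}\Big),\qquad E_{z,\nu}(x,\lambda)=D(z,x)+\tfrac12\|\lambda-\nu\|^2.\tag{6}$$

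The logarithmic term is $0$ if $z_j=0$, and $+\infty$ if $x_j=0<z_j$. We have $D(z,x)\to0$ as $x\to z$. The inequality $\log r\ge1-1/r$ gives $D(z,x)\ge\frac14\|x-z\|^2$.

## 3. DYNAMICAL SYSTEM

### 3.1. Neurodynamic model

The earlier networks belong to the family

$$\dot x=-\nabla_xL(x,\mu),\qquad\dot\lambda=(\lambda+g(x))^+-\lambda,\qquad\mu=(1-\theta)\lambda+\theta(\lambda+g(x))^+,\tag{7}$$

with $0\le\theta\le1$. The model of [9] has $\theta=1/2$. Gao's model, in the form quoted in [9], has $\theta=1$.

We take $\theta=1$, rectify the output, and add one excitatory neuron $s$. The state is $y=(\xi,\lambda,s)\in Y=\mathbb R^n\times\mathbb R^m\times\mathbb R_+$ and the output is $x=\xi^+$. With $p=(\lambda+g(x))^+$ and $\rho=\max_j\xi_j^-$, the model is

$$\dot\xi=-\nabla_xL(x,p)+s\mathbf 1,\qquad\dot\lambda=p-\lambda,\qquad\dot s=\rho-s.\tag{8}$$

It is autonomous and locally Lipschitz, and has no parameter to tune.

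We call an initial state, and its trajectory, *admissible* unless both $s(0)=0$ and $\min_j\xi_j(0)=0$. Thus the choice $s(0)=1$ leaves $\xi(0)$ and $\lambda(0)$ completely free.

**Lemma 3.1.** Let $z,\nu\ge0$, $\sigma=(\lambda+g(x))^-$ and $\eta=\frac s2\mathbf 1^Tx$. Along (8), whenever $E_{z,\nu}$ is finite,

$$\dot E_{z,\nu}\le L(z,p)-L(x,\nu)-\nu^T\sigma-\|p-\lambda\|^2+\eta.\tag{9}$$

P r o o f. Where it is finite, $D(z,\xi^+)$ is a $C^1$ function of $\xi$ with partial derivatives $\frac12(x_j-z_j^2/x_j)$. Since $s\ge0$, inequality (4) for $q=L(\cdot,p)$ gives $\dot D\le L(z,p)-L(x,p)+\eta$. Since $p-\lambda=g(x)+\sigma$ and $p^T\sigma=0$,

$$(\lambda-\nu)^T\dot\lambda=(p-\nu)^Tg(x)-\nu^T\sigma-\|p-\lambda\|^2.$$

Adding the two relations proves (9). □

**Lemma 3.2.** Each initial state in $Y$ has a unique trajectory, which exists for all $t\ge0$ and stays in $Y$. The function $\rho$ is non-increasing and vanishes for $t\ge\pi$. Moreover,

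$$s(t)\le\max(s(0),\rho(0)),\qquad\int_0^\infty s\,dt\le s(0)+\pi\rho(0).\tag{10}$$

An admissible trajectory has $\xi(t)>0$ for $t>\pi$. If $\xi(0)>0$ and $s(0)=0$, then $\xi>0$ and $s=0$ for all $t\geq0$, so that (8) reduces to (7) with $\theta=1$.

P r o o f. Local existence and uniqueness are standard, and $\dot s\ge-s$ gives $s\ge0$. By (Z),

$$\dot\xi_j\ge-A(p)_{jj}\,\xi_j^++s.\tag{11}$$

Hence $\dot\rho\le-s$ almost everywhere on $\{\rho>0\}$. So $\rho$ is non-increasing, and the first bound in (10) follows.

For $z=0$ and $\nu=0$, the right side of (9) is at most $C(1+E_{0,0})$. Indeed, $f$ is quadratic, $s$ is bounded, and $L(0,p)\le C+C\|\lambda\|+\|p-\lambda\|^2$. Gronwall's inequality now gives global existence.

Suppose $\rho(\pi)>0$. Then $r=s/\rho\ge0$ is Lipschitz on $[0,\pi]$ and satisfies $\dot r\ge1-r+r^2\ge(1+r^2)/2$ almost everywhere. This gives $\arctan r(\pi)\ge\pi/2$, which is impossible. Thus $\rho(\pi)=0$, and integrating $\dot s=\rho-s$ proves the second bound in (10).

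If $s(0)>0$ or $\rho(0)>0$, then $s(t)>0$ for $t>0$, and (11) gives $\xi(t)>0$ for $t>\pi$. The remaining admissible case is $s(0)=0$, $\xi(0)>0$. There $\rho=s=0$ throughout, and (11) preserves positivity. □

### 3.2. Equilibrium points and global solutions

**Proposition 3.3.** The equilibria of (8) in $Y$ are exactly the points $(x,\lambda,0)$ such that $(x,\lambda)$ is a KKT pair and $x\ge0$.

P r o o f. By Lemma 3.2, a constant trajectory has $\rho=0$ and hence $s=0$. The remaining equilibrium equations are equivalent to (3). □

Some initial states must be excluded for any network that reads the data in this way.

**Proposition 3.4.** Let $n=m=2$. Consider a network $\dot y=F(y,f(x),g(x),\nabla f(x),\nabla g(x))$ with output $x=O(y)$ and any number of neurons, where $F$ and $O$ do not depend on the data. There is a problem satisfying (Z) and the Slater condition, with compact feasible set, for which not every trajectory converges to an equilibrium with globally optimal output.

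P r o o f. Minimize $f_\pm=-x_1^2\pm x_2^2$ subject to $x_1^2\le1$ and $x_2^2\le1$. If the network succeeds for $f_+$, it has an equilibrium whose output is $(1,0)$ or $(-1,0)$. At these points $f_+$ and $f_-$ have the same values and gradients. The same state is therefore an equilibrium for $f_-$, and its output is not optimal for $f_-$. □

### 3.3. Stability and convergence analysis

The following is our main result.

**Theorem 3.5.** Assume (Z).

(i) An equilibrium $(x,\lambda,0)$ of (8) is Lyapunov stable in $Y$ if and only if $(x,\lambda)\in\Gamma_+$.

(ii) If $\Gamma\ne\emptyset$, every admissible trajectory converges to a point $(\bar x,\bar\lambda,0)$ with $(\bar x,\bar\lambda)\in\Gamma_+$. Thus $\bar x$ is a global minimizer of (1) and $A(\bar\lambda)\succeq0$.

(iii) If $\Gamma=\emptyset$, every admissible trajectory is unbounded.

P r o o f. See Appendix. □

By Theorem 2.2, part (ii) applies whenever the minimum is attained and the Slater condition holds. Together with (Z), these are just the standing assumptions of [9, Section 3].

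For quantitative bounds we use the averaged output $\hat x(t)=\big(t^{-1}\int_0^tx(\tau)^2d\tau\big)^{1/2}$.

**Theorem 3.6.** Assume (Z), and let (1) have a global minimizer of norm at most $R$, where $R>0$. Start (8) at $(Rn^{-1/2}\mathbf 1,0,0)$ and put $\Delta=R^2(1+\log n)/4$. Then, for all $t>0$,

$$f(\hat x(t))-f^*+\frac t2\|g(\hat x(t))^+\|^2\le\frac\Delta t.\tag{12}$$

Moreover:

(i) if $(x^*,\lambda^*)\in\Gamma$, then $\|g(\hat x(t))^+\|\le(2\|\lambda^*\|+\sqrt{2\Delta})/t$;

(ii) if $X_+$ is bounded, then $\operatorname{dist}(\hat x(t),X_+)\to0$, even when $\Gamma=\emptyset$.

P r o o f. See Appendix. □

For a KKT pair $(x,\lambda)$, let $I=\{i:\lambda_i>0\}$, and let $J$ have rows $\nabla g_i(x)^T$, $i\in I$. We call the pair *nondegenerate* if $g_i(x)<0$ for $i\notin I$ and the matrix

$$M=\begin{pmatrix}A(\lambda)&J^T\\ J&0\end{pmatrix}$$

is nonsingular.

**Theorem 3.7.** Assume (Z).

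(i) If the limit in Theorem 3.5 (ii) is nondegenerate, the trajectory converges exponentially.

(ii) Replace $A_f$ by $A_f+\operatorname{diag}(d)$ and $g$ by $g+a$, which preserves (Z). For Lebesgue almost every $(d,a)\in\mathbb R^{n+m}$, all KKT pairs with $x\ge0$ are nondegenerate. For such data, every admissible trajectory converges exponentially whenever $\Gamma\neq\emptyset$.

P r o o f. See Appendix. □

The next theorem shows that $\theta=1$ is the only value in (7) for which Theorem 3.5 (ii) can hold, even for positive initial states.

**Theorem 3.8.** Let $0\le\theta<1$. There is a problem with $n,m\le2$, diagonal matrices $H_f,H_{g_i}$, a Slater point and a compact feasible set, for which (7) has the following property. For a non-empty open set of initial states with $x(0)>0$ and $\lambda(0)>0$, the output $x(t)$ has no limit.

P r o o f. See Appendix. □

Finally, the rate of Theorem 3.6 survives discretization up to logarithmic factors.

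**Theorem 3.9.** Assume (Z), $\|H_f\|\le1$, and $\|\sum_i\nu_iH_{g_i}\|\le\|\nu\|$ for all $\nu\in\mathbb R^m$. Suppose that some $(x^*,\lambda^*)\in\Gamma$ has $\|x^*\|\le1$ and $\|\lambda^*\|\le1$. For $0<\varepsilon<1/2$, a deterministic algorithm in exact real arithmetic finds $\tilde x$ with

$$f(\tilde x)-f^*\le\varepsilon,\qquad\|g(\tilde x)^+\|\le\varepsilon,$$

using $O(\varepsilon^{-1}\log^{7/2}(n/\varepsilon))$ evaluations of $g$ and $\nabla_xL$. The implied constant is absolute.

P r o o f. See Appendix. □

## 4. EXAMPLES

The conclusions below are derived analytically.

**Example 4.1.** (The CDT problem of [9, Example 4.3]) Consider

$$\min\,-x_1^2+x_2^2-6x_2\quad\text{s.t.}\quad x_1^2+(x_2-6)^2-25\le0,\quad x_1^2+x_2^2-25\le0.$$

The pair $x^*=(4,3)$, $\lambda^*=(\frac12,\frac12)$ satisfies (3), with $A(\lambda^*)=\operatorname{diag}(0,4)$. Since $A(\lambda^*/2)=\operatorname{diag}(-1,3)$, the hypothesis of [9, Theorem 3.9] fails.

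By (5), both constraints are active on $X_+$, so $X_+=\{x^*\}$. Their gradients $(8,-6)$ and $(8,6)$ are independent, so the multiplier is unique and the pair is nondegenerate. Every admissible trajectory of (8) therefore converges exponentially to $(x^*,\lambda^*,0)$.

**Example 4.2.** (A non-global local minimizer) Minimize $-x^2-x$ subject to $x^2-1\le0$. At the KKT pair $(-1,\frac12)$, the Jacobian of (7) is

$$\begin{pmatrix}1-4\theta&2\\-2&0\end{pmatrix}.$$

This non-optimal pair is thus asymptotically stable for both $\theta=1/2$ and $\theta=1$. In contrast, every admissible trajectory of (8) converges to $(1,\frac32,0)$.

**Example 4.3.** (Convergence need not be exponential) Minimize $x_1^2-x_3^2$ subject to $x_2^2-x_1\le0$ and $x_3^2-1\le0$. The Slater condition holds, and $\Gamma_+$ consists of the single pair $((0,0,1),(0,1))$.

On an admissible trajectory, $x_2>0$ and $\dot x_2\ge-2p_1x_2$ for $t>\pi$. Exponential convergence would make $p_1$ integrable, and then $x_2$ could not tend to $0$. Hence Theorem 3.7 does not extend to all data.

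## 5. CONCLUSION

For problems with Z-matrices, solvability of the generalized KKT conditions is necessary and sufficient for convergence of the admissible trajectories of (8). The network never tests the condition $A(\lambda)\succeq0$, yet these trajectories always satisfy it in the limit. Neither the restriction to $\theta=1$ in the family (7) nor the exclusion of some initial states can be avoided.

## FUTURE WORK

For degenerate problems our rates concern only the averaged output. We do not know the worst-case rate of the state itself. It would also be useful to find larger classes with exact relaxations for which an inequality such as (4) is available.

## APPENDIX

**Proof of Theorem 3.5.** *Step 1: stability.* Let $(z,\nu)\in\Gamma_+$ and $E=E_{z,\nu}$. By (5) and (9), $\dot E\le\eta\le Cs(1+E)$. So if $E(t_0)$ is finite, then $E$ stays finite and

$$1+E(t)\le(1+E(t_0))\exp\big(C(s(0)+\pi\rho(0))\big),\qquad t\ge t_0.\tag{13}$$

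Take $t_0=0$ and let $y(0)\to(z,\nu,0)$. Then $E(0)$, $s(0)$ and $\rho(0)$ tend to $0$. By (13) and Lemma 3.2, so do the suprema of $E$, $s$ and $\rho$ over $t\ge0$. Since $E\ge\frac14\|x-z\|^2+\frac12\|\lambda-\nu\|^2$, the equilibrium is stable.

*Step 2: convergence of the output.* Assume $\Gamma\ne\emptyset$ and consider an admissible trajectory for $t\ge4$, where $x=\xi>0$. Fix $(z,\nu)\in\Gamma_+$. By (13) the trajectory is bounded, so $\eta$ is integrable. By (5) and (9),

$$\dot E_{z,\nu}\le-\psi+\eta,\qquad\psi=\big(L(x,\nu)-f^*\big)+\nu^T\sigma+\|p-\lambda\|^2,$$

and the three terms of $\psi$ are non-negative. Hence $E_{z,\nu}$ has a finite limit and $\psi$ is integrable. As $\psi$ is Lipschitz in $t$, Barbalat's lemma [7] gives $\psi\to0$. In particular, $p-\lambda\to0$.

Let $(\bar x,\bar\lambda)$ be a limit point of $(x,\lambda)$. Then $\bar\lambda=(\bar\lambda+g(\bar x))^+$. So $\bar x$ is feasible, $\bar\lambda\ge0$, $\bar\lambda^Tg(\bar x)=0$, and $\sigma=-g(\bar x)$ at this point. The limiting value of $\psi$ is therefore $f(\bar x)-f^*$, which shows that $\bar x\in X_+$.

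Let $\tilde x$ be another limit point of $x$. Both $(\bar x,\nu)$ and $(\tilde x,\nu)$ lie in $\Gamma_+$, so

$$D(\bar x,x)-D(\tilde x,x)=E_{\bar x,\nu}-E_{\tilde x,\nu}$$

converges. Along a sequence with $x\to\bar x$, its limit is at most $-\frac14\|\bar x-\tilde x\|^2$. Along a sequence with $x\to\tilde x$, its limit is non-negative. Thus $\tilde x=\bar x$ and $x(t)\to\bar x$.

Since $\dot x$ is Lipschitz in $t$, Barbalat's lemma also gives $\dot x\to0$. As $s\to0$, the pair $(\bar x,\bar\lambda)$ satisfies (3) for every limit point $\bar\lambda$ of $\lambda$.

*Step 3: convergence of the multiplier and semi-definiteness.* Fix such a $\bar\lambda$ and put $\bar A=A(\bar\lambda)$. After a permutation, $\bar A$ is block diagonal with irreducible blocks. By the Perron–Frobenius theorem, the least eigenvalue $\alpha_B$ of a block $B$ has an eigenvector $w_B>0$. Call $B$ *negative* if $\alpha_B<0$. Stationarity gives

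$$\alpha_Bw_B^T\bar x_B=-w_B^Tb(\bar\lambda)_B\ge0,$$

so $\bar x_B=0$ on every negative block.

Let $w$ equal $w_B$ on the negative blocks and $0$ elsewhere, and put $\varphi(t)=w^Tx(t)$. Then $\varphi\ge0$ and $\varphi\to0$. Since $x$ is bounded,

$$L(x,\bar\lambda)-f^*=\tfrac12(x-\bar x)^T\bar A(x-\bar x)\ge\tfrac12\sum_{B\text{ negative}}\alpha_B\|x_B\|^2\ge-C\varphi.\tag{14}$$

Choose $\alpha>0$ with $2\alpha\le|\alpha_B|$ for all negative blocks. There is $r>0$ such that $-A(p)w\ge\alpha w$ whenever $p\ge0$ and $\|p-\bar\lambda\|\le2r$. On the support of $w$ this follows from continuity, and elsewhere from (Z). Since $b(p)\le0$, $s\ge0$ and $p-\lambda\to0$, we obtain

$$\dot\varphi\ge\alpha\varphi\qquad\text{for all large }t\text{ with }\|\lambda(t)-\bar\lambda\|\le r.\tag{15}$$

Put $\bar E=E_{\bar x,\bar\lambda}$. At these times, (9), (14) and $L(\bar x,p)\le f^*$ give

$$\frac{d\bar E}{dt}\le C\varphi+\eta\le\frac C\alpha\dot\varphi+\eta.$$

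Take $t_k\to\infty$ with $\lambda(t_k)\to\bar\lambda$. For large $k$, and for $t\ge t_k$ as long as $\|\lambda-\bar\lambda\|\le r$,

$$\tfrac12\|\lambda(t)-\bar\lambda\|^2\le\bar E(t)\le\bar E(t_k)+\frac C\alpha\sup_{\tau\ge t_k}\varphi(\tau)+\int_{t_k}^\infty\eta\,d\tau=:\varepsilon_k.$$

Here $\varepsilon_k\to0$. Once $\varepsilon_k<r^2/2$, the multiplier cannot reach distance $r$ from $\bar\lambda$, so the bound holds for all $t\ge t_k$. Hence $\lambda(t)\to\bar\lambda$.

Now (15) holds for all large $t$. If a negative block existed, then $\varphi>0$ because $x>0$, and $\varphi$ would grow exponentially. This contradicts $\varphi\to0$. Thus $\bar A\succeq0$, which proves (ii).

*Step 4: the converse statements.* Suppose an admissible trajectory is bounded. Then $\eta$ is integrable. Take means over $[4,T]$ in (9). By Lemma 2.3 (b), for all $z,\nu\ge0$,

$$L\big(\sqrt{\langle x^2\rangle},\nu\big)-L(z,\langle p\rangle)\le\frac{E_{z,\nu}(4)+\int_4^\infty\eta\,dt}{T-4}.$$

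Let $(x',p')$ be a limit point of $(\sqrt{\langle x^2\rangle},\langle p\rangle)$ as $T\to\infty$. Then $L(x',\nu)\le L(z,p')$ for all $z,\nu\ge0$. By Lemma 2.3 (a), this extends to all $z\in\mathbb R^n$. So $(x',p')$ is a saddle point and $\Gamma\ne\emptyset$, which proves (iii).

Finally, admissible states are dense in $Y$. Their trajectories either are unbounded or converge to the closed set $\Gamma_+\times\{0\}$. No equilibrium outside this set can therefore be stable. Together with Step 1, this proves (i). □

**Proof of Theorem 3.6.** Choose $z\in X_+$ with $\|z\|\le R$. Then

$$D(z,x(0))=\tfrac14\Big(R^2-\|z\|^2+\sum_jz_j^2\log\frac{nz_j^2}{R^2}\Big)\le\Delta.$$

By Lemma 3.2, $x>0$ and $\eta=0$. Integrating (9) and using Lemma 2.3 (b) and $L(z,p)\le f^*$, we get

$$L(\hat x(t),\nu)-f^*\le\frac{\Delta+\frac12\|\nu\|^2}{t}\qquad\text{for all }\nu\ge0.$$

The choice $\nu=t\,g(\hat x(t))^+$ gives (12).

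(i) Put $\beta=t\|g(\hat x)^+\|$. By (5), $f(\hat x)-f^*\ge-\|\lambda^*\|\beta/t$. So (12) gives $\beta^2/2-\|\lambda^*\|\beta\le\Delta$, which implies the bound.

(ii) The functions $F(u)=f(\sqrt u)$ and $G(u)=\|g(\sqrt u)^+\|$ are convex and continuous on $\mathbb R^n_+$, and $|F(u)|\le C(1+\|u\|)$. Let $r$ exceed the diameter of $U=\{x^2:x\in X_+\}$.

Suppose that $t_k\to\infty$ and $\beta_k:=\|\hat x(t_k)^2-z^2\|\ge r$. By (12), $G(\hat x(t_k)^2)\le C\sqrt{\beta_k/t_k}$. Put $u_k=z^2+(r/\beta_k)(\hat x(t_k)^2-z^2)$. Convexity gives

$$F(u_k)\le f^*+\Delta/t_k,\qquad G(u_k)\le Cr/\sqrt{\beta_kt_k}\to0.$$

A limit point of $(u_k)$ then lies in $U$ at distance $r$ from $z^2$, a contradiction. Hence $\hat x$ is bounded, and (12) shows that all its limit points as $t\to\infty$ lie in $X_+$. □

**Proof of Theorem 3.7.** (i) For $t>\pi$, the trajectory solves (8) with $\xi^+$ replaced by $\xi$ and $\rho$ by $0$. By strict complementarity, this system is smooth near the limit. Its Jacobian there is block triangular. The variables $s$ and $\lambda_i$, $i\notin I$, contribute the eigenvalue $-1$. The remaining block is

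$$\begin{pmatrix}-P&-J^T\\ J&0\end{pmatrix},\qquad P=A(\bar\lambda)+J^TJ.$$

Since $A(\bar\lambda)\succeq0$ and $M$ is nonsingular, $P$ is positive definite and $J^T$ is injective.

Let $(v,w)$ be a complex unit eigenvector of this block with eigenvalue $\zeta$. Then $\operatorname{Re}\zeta=-v^*Pv$. If $v=0$, then $J^Tw=0$ and so $w=0$, which is impossible. Hence $\operatorname{Re}\zeta<0$. The limit is locally exponentially stable for the smooth system, and the claim follows.

(ii) There are finitely many possible supports $S$ of $x$ and $I$ of $\lambda$, so we may fix them. Using the unperturbed data, define the smooth map

$$\Phi(x_S,\lambda_I)=-\Big(\big(\partial_jL(x,\lambda)/x_j\big)_{j\in S},\ \big(g_i(x)\big)_{i\in I}\Big),\qquad x_S>0,\ \lambda_I>0,$$

where the other coordinates of $x$ and $\lambda$ are zero. A perturbed KKT pair with these supports satisfies $\Phi=(d_S,a_I)$. At such a point, the principal submatrix $M_0$ of the perturbed matrix $M$ indexed by $S$ and $I$ equals $-\operatorname{diag}(x_S,\mathbf 1)\,\Phi'$.

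By Sard's theorem, almost every $(d_S,a_I)$ is a regular value. Its fibre is then countable, and $\det M_0\ne0$ at each point of the fibre. (An empty determinant is $1$.)

Fix such a point. Then $\det M$ is a polynomial in $(d_j)_{j\notin S}$ in which $\prod_{j\notin S}d_j$ has coefficient $\det M_0$. So for almost all values of the remaining parameters, $\det M\ne0$ and $g_i(x)+a_i\ne0$ for $i\notin I$. The exceptional set of $(d,a)$ is semialgebraic, hence measurable, and Fubini's theorem shows that it is null. □

**Proof of Theorem 3.8.** Write $u=x_1^2/4$, $v=x_2^2/4$ and

$$W=u-1-\log u+\tfrac12(\lambda_1-1)^2.$$

For $\theta=0$, minimize $-u$ subject to $u-1\le0$, with $n=m=1$. Near $(u,\lambda_1)=(1,1)$, system (7) reads $\dot u=u(1-\lambda_1)$, $\dot\lambda_1=u-1$. It conserves $W$, so the nearby non-constant orbits are periodic.

Now let $0<\theta<1$ and $\gamma=(1-\theta)/4$. For $K$ large in terms of $\theta$, consider

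$$\min\,-u+\gamma Kv\quad\text{s.t.}\quad g_1=u-Kv-1\le0,\quad g_2=u+v-4\le0.$$

The origin is a Slater point and the feasible set is compact. System (7) becomes

$$\dot u=u(1-\mu_1-\mu_2),\qquad\dot v=v\big(K(\mu_1-\gamma)-\mu_2\big),\qquad\dot\lambda_i=\max(g_i,-\lambda_i),\tag{16}$$

with $\mu_i=\lambda_i+\theta\dot\lambda_i$. It preserves $u,v>0$ and $\lambda\ge0$, and in this region

$$\max(4\gamma\lambda_i,\ \theta g_i)\le\mu_i\le\lambda_i+g_i^+.\tag{17}$$

Define

$$\mathcal P=\{u=\tfrac12,\ \ 0<v<\exp(-K^{3/2}),\ \ 0\le\lambda_1,\lambda_2<1/K\}.$$

We show that a trajectory starting in $\mathcal P$ returns to $\mathcal P$ after a time of at least $1$, and has $u<1/4$ at some intermediate time. Then $u$ has no limit. Since $\dot u>0$ on $\mathcal P$, an open set of positive states flows into $\mathcal P$, and the theorem follows. Constants below depend only on $\theta$.

*Stage 1: approach to a non-global KKT point.* Consider first the planar system obtained by setting $v=\mu_2=0$:

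$$\dot u=u\big(1-\lambda_1-\theta\max(u-1,-\lambda_1)\big),\qquad\dot\lambda_1=\max(u-1,-\lambda_1).\tag{18}$$

If $u-1\ge-\lambda_1$, then $\dot W=-\theta(u-1)^2$. Otherwise $\lambda_1<1$, and

$$\dot W=(u-1)\big(1-(1-\theta)\lambda_1\big)+\lambda_1(1-\lambda_1)<-\theta\lambda_1^2.$$

By LaSalle's principle [7], the solution of (18) from $(\frac12,0)$ tends to $(1,1)$. It stays in the compact set $\{W\le\log2\}$, on which $u,\lambda_1<3$. Fix a time $T$ at which it has $W<1/400$.

Now start (16) in $\mathcal P$. As long as $u,\lambda_1\le3$ and $Kv\le1$, we have $\dot\lambda_2=-\lambda_2$ and

$$\mu_2\le e^{-t}/K,\qquad\mu_1\le5,\qquad v\le\exp(5Kt-K^{3/2}).$$

Moreover, $(u,\lambda_1)$ solves (18) with an additive error of norm at most $4(Kv+\mu_2)$. On $[0,T]$ this error tends to $0$ as $K\to\infty$, uniformly over $\mathcal P$. By Gronwall's inequality, for large $K$ these bounds persist up to time $T$, with $W(T)<1/300$ and $Kv(T)<1$.

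Let $t_1>T$ be the first time at which $Kv=1$ or $W=1/200$. On $[T,t_1)$ we have $\frac12\le u\le2$ and $|\lambda_1-1|\le0.1$. So $\mu_1\ge3.6\gamma$ and $\dot v\ge\gamma Kv$. Hence $t_1$ is finite and $\int_T^{t_1}Kv\,dt\le1/(\gamma K)$. It follows that $W(t_1)\le W(T)+C/K<1/200$. Therefore $v(t_1)=1/K$.

*Stage 2: overshoot.* Put $t_2=t_1+1$. On $[t_1,t_2]$ we have $u\le2e<6$, so $\lambda_1\le7$ and $\mu_1\le12$. By (17), $\dot v\le v(12K-\theta(v-4))$, and thus $v\le V:=4+12K/\theta$.

Since $\dot\lambda_1\ge-\lambda_1$, (17) also gives

$$\int_{t_1}^{t_2}\mu_1\,dt\ge3.6\gamma(1-e^{-1})>2\gamma.$$

Integrating $\dot v/v$, we obtain $\int_{t_1}^{t_2}\mu_2\,dt\ge\gamma K-\log(KV)$. Integrating $\dot u/u$ then gives

$$u(t_2)\le6KVe^{-\gamma K}<1/4.\tag{19}$$

*Stage 3: return.* Let $t_3\le\infty$ be the first time after $t_2$ at which $u=\frac12$. On $[t_2,t_3)$ we have $g_1\le-\frac12$, so $\dot\lambda_1\le-\min(\frac12,\lambda_1)\le-\lambda_1/14$ and

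$$\mu_1\le\lambda_1\le7e^{-(t-t_2)/14}.\tag{20}$$

Put $t'=t_2+99/\gamma$. On the same interval,

$$\log v(t)\le\log V+K\big(98-\gamma(t-t_2)\big)\le-\gamma K(t-t').\tag{21}$$

By (19) and $\dot u\le u$, we have $u\le\frac12e^{-\gamma K/2}$ on $[t_2,t']$ for large $K$. In particular, $t'<t_3$.

On $[t',t_3)$ we have $v\le1$, so $\dot\lambda_2\le-\min(2,\lambda_2)$. While $\lambda_2>1/(4\gamma)$, we have $\mu_2>1$, so $u$ decreases, and also $\dot\lambda_2\le-1$. There is thus a first time $t''\in[t',t_3)$ with $\lambda_2\le1/(4\gamma)$, and $u(t'')\le\frac12e^{-\gamma K/2}$. On $[t'',t_3)$,

$$\mu_2\le\lambda_2\le(4\gamma)^{-1}e^{-4\gamma(t-t'')}.\tag{22}$$

If $t_3$ were infinite, (20) and (22) would give $\dot u/u\to1$, contradicting $u<\frac12$. So $t_3$ is finite, and $\dot u\le u$ gives $t_3-t''\ge\gamma K/2$. By (20)–(22), for large $K$,

$$\lambda_1(t_3),\lambda_2(t_3)<1/K,\qquad\log v(t_3)\le-\gamma^2K^2/2<-K^{3/2}.$$

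The trajectory has returned to $\mathcal P$. □

**Proof of Theorem 3.9.** We hold the multiplier fixed on short intervals and update it implicitly. The implicit step is solved by fixed-point iteration, an idea used in Nemirovski's prox-method [10].

We may assume $x^*\ge0$. Put

$$\ell=1+\log n,\quad R=5\sqrt\ell,\quad h=\frac1{8R},\quad N=\Big\lceil\frac{8\ell}{h\varepsilon}\Big\rceil,\quad\delta=\min\Big\{\frac1{5RN},\frac{\varepsilon^2}{36R^2}\Big\}.$$

Start from $x^0=n^{-1/2}\mathbf 1$ and $\lambda^0=0$. As in the proof of Theorem 3.6, $D(x^*,x^0)\le\ell/4$. We maintain

$$x^k>0,\qquad\lambda^k\ge0,\qquad E_{x^*,\lambda^*}(x^k,\lambda^k)\le\ell+5R\delta k\le2\ell\tag{23}$$

for $k\le N$. These conditions imply $\|(x^k,1)\|\le R$ and $\|\lambda^k\|\le R$.

*One step.* Let $\mathcal B=\{\mu\ge0:\|\mu\|\le2R\}$. For $\mu\in\mathcal B$, let $w_\mu$ solve the affine equation $\dot w=-\nabla_xL(w,\mu)$, $w(0)=x^k$, on $[0,h]$. It is positive by (Z). Since $\|H_f+\sum_i\mu_iH_{g_i}\|\le3R$, Gronwall's inequality gives

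$$\|(w_\mu,1)\|\le2R,\qquad\|w_\mu-w_{\mu'}\|\le\tfrac12\|\mu-\mu'\|.$$

On the set $\|(w,1)\|\le2R$, the map $g$ is $2R$-Lipschitz and has norm at most $2R^2$. Hence

$$\mathcal T(\mu)=\Big(\lambda^k+\int_0^hg(w_\mu)\,d\tau\Big)^+$$

has norm at most $5R/4$ and is a $\frac18$-contraction of $\mathcal B$. Let $\mu^k$ be its fixed point and $w^k=w_{\mu^k}$.

We compute non-negative vectors $\lambda^{k+1}$, $x^{k+1}$ and $u^k$ within $\ell_1$-distance $\delta$ of

$$\mu^k,\qquad w^k(h),\qquad h^{-1}\int_0^h(w^k)^2d\tau,$$

respectively. We also arrange $x^{k+1}\ge w^k(h)$, by computing each coordinate to accuracy $\delta/(2n)$ and then adding $\delta/(2n)$.

This takes $O(\log^2(nR/\delta))$ evaluations. Indeed, the Taylor polynomial of $w_\mu$ of degree $r$ costs $O(r)$ evaluations of $\nabla_xL$ and has error at most $2R(3/8)^{r+1}$. Quadratic functions of this polynomial are integrated exactly with $2r+1$ nodes. Both $r$ and the number of fixed-point iterations can be taken to be $O(\log(nR/\delta))$.

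*The error bound.* Let $\nu\ge0$ with $\|\nu\|\le2$. By (4),

$$\frac d{d\tau}D(x^*,w^k)\le f^*-L(w^k,\mu^k).$$

The projection defining $\mathcal T$ gives

$$\tfrac12\|\mu^k-\nu\|^2-\tfrac12\|\lambda^k-\nu\|^2\le(\mu^k-\nu)^T(\mu^k-\lambda^k)\le(\mu^k-\nu)^T\int_0^hg(w^k)\,d\tau.$$

Rounding upwards can only decrease the logarithmic terms of $D$. Replacing $(w^k(h),\mu^k)$ by $(x^{k+1},\lambda^{k+1})$ therefore increases $E_{x^*,\nu}$ by at most $5R\delta$. Thus

$$E_{x^*,\nu}(x^{k+1},\lambda^{k+1})-E_{x^*,\nu}(x^k,\lambda^k)\le\int_0^h\big(f^*-L(w^k,\nu)\big)d\tau+5R\delta.\tag{24}$$

For $\nu=\lambda^*$ the integrand is non-positive, which proves (23) by induction.

Define $\hat x\ge0$ by $\hat x^2=(Nh)^{-1}\sum_{k<N}\int_0^h(w^k)^2d\tau$. Summing (24) and applying Lemma 2.3 (b), we get

$$L(\hat x,\nu)-f^*\le\frac{\ell/4+3}{Nh}\le\frac\varepsilon2.$$

The choice $\nu=0$ gives $f(\hat x)-f^*\le\varepsilon/2$. If $g(\hat x)^+\ne0$, the choice $\nu=\lambda^*+g(\hat x)^+/\|g(\hat x)^+\|$ and (5) give $\|g(\hat x)^+\|\le\varepsilon/2$.

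The algorithm outputs $\tilde x=(N^{-1}\sum_{k<N}u^k)^{1/2}$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, we have $\|\tilde x-\hat x\|\le\sqrt\delta\le\varepsilon/(6R)$. Both $f$ and $g$ are $3R$-Lipschitz on the segment between these points, so $\tilde x$ has the required accuracy. The total number of evaluations is $O(N\log^2(nR/\delta))=O(\varepsilon^{-1}\log^{7/2}(n/\varepsilon))$. □
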